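\documentclass[12pt]{article}
\usepackage{amssymb,amsthm,amsmath}
\numberwithin{equation}{section}

\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[thm]{Definition}
\newtheorem{remark}[thm]{Remark}

\newcommand{\R}{\mathbb R}
\newcommand{\C}{\mathbb C}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\eps}{\varepsilon}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\cF}{\mathcal F}
\newcommand{\cD}{\mathcal D}
\newcommand{\cP}{\mathcal P}
\newcommand{\tn}[1]{|\!|\!|#1|\!|\!|}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}

\title{A uniform Poincar\'e inequality for polynomial families\\
and the norms of log-concave random tensors}
\author{Claude}
\date{Autonomous unpublished manuscript}

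\begin{document}
\maketitle

\begin{abstract}
Let $X$ be an isotropic log-concave random vector of any dimension.
Let $f(x,u)$ be a polynomial of degree at most $k$ in $u\in\R^n$ that is
$1$-Lipschitz in $x$ whenever $|u|\le1$. We prove that
$$
\E\sup_{|u|\le 1}\big|f(X,u)-\E f(X,u)\big|\le C^k\sqrt n .
$$
For fixed $k\ge1$ this is the Gaussian order, although a union bound gives
only $n$. It follows that every isotropic log-concave tensor of fixed order
has expected injective norm of the Gaussian order, with no independence or
symmetry assumption. It also follows that for each integer $p\ge1$ the
empirical $p$-th moments of the marginals of $N$ random vectors in $\R^n$
converge uniformly at the Gaussian rate $\sqrt{n/N}+n^{p/2}/N$, provided
that the joint law of the sample is isotropic and log-concave. The proof
combines the recent dimension-free Poincar\'e inequality for log-concave
measures with a resolvent estimate for tensor-valued functions.

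\medskip
\noindent AMS Classification: primary 52A23, 60E15, 46B09; secondary
60B20, 15A69

\noindent Keywords: log-concave measures, Poincar\'e inequality, random
tensors, injective norm, random polynomials, empirical moments
\end{abstract}

\section{Introduction}

Let $X$ be a random vector in $\R^D$, and let $f(\cdot,u)$ be a family of
functions on $\R^D$ indexed by the Euclidean unit ball $B_2^n$. We study
the uniform deviation
\begin{equation}\label{dev}
\sup_{u\in B_2^n}\big|f(X,u)-\E f(X,u)\big|
\end{equation}
when $f$ is a polynomial of bounded degree in $u$. The norm of a random
matrix is of this form. So are the injective norm of a random tensor, the
maximum of a random polynomial and the error of an empirical covariance
matrix.

Suppose that each $f(\cdot,u)$ is $1$-Lipschitz. A polynomial of bounded
degree is controlled by its values at $e^{Cn}$ points of the ball. If $X$
is standard Gaussian, concentration and a union bound therefore show that
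(\ref{dev}) is at most of order $\sqrt n$. If $X$ is isotropic and
log-concave, the tails may be only exponential, and the same argument
gives $n$.

This loss is the difficulty in the question of Kannan, Lov\'asz and
Simonovits \cite{KLS2} about the number of independent points needed to
estimate the covariance matrix of a convex body in $\R^n$. After work of
Bourgain \cite{Bo}, Rudelson \cite{Ru} and Paouris \cite{Pa}, among others,
Adamczak, Litvak, Pajor and Tomczak-Jaegermann \cite{ALPT1,ALPT2} proved
that the answer has the Gaussian order. Their proof decouples the
independent sample points and then applies a chaining argument designed for
that problem. It leaves open whether the result comes from independence or
from a general property of log-concave measures.

\smallskip
\noindent{\bf Question.} {\em Does the Gaussian bound for (\ref{dev}) hold
for every isotropic log-concave vector and every polynomial family of
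bounded degree?}
\smallskip

We show that it does. Let $X$ be log-concave with covariance matrix at most
the identity, and let $f$ be of class $C^1$ in $x$ and of degree at most
$k$ in $u$. Theorem \ref{uniform} states that for $q\ge3$, if all the
variables $f(X,u)$ are in $L_q$, then
\begin{equation}\label{main-intro}
\Big\|\sup_{u\in B_2^n}|f(X,u)-\E f(X,u)|\Big\|_q
\le (C^k\sqrt n+Cq)\,\Big\|\sup_{u\in B_2^n}|\nabla_x f(X,u)|\Big\|_q .
\end{equation}
Here $C$ is an absolute constant, and the dimension of $X$ plays no role.
For a $1$-Lipschitz family it follows that (\ref{dev}) is at most
$C^k\sqrt n$ with probability at least $1-e^{-\sqrt n}$. At this
probability level, the whole family obeys the same bound as a single
Lipschitz function, up to a factor depending on $k$. Some dependence on $k$
is necessary (Remark \ref{degree}).

When $f$ does not depend on $u$, inequality (\ref{main-intro}) is
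equivalent, by \cite{Mi}, to the isoperimetric conjecture of Kannan,
Lov\'asz and Simonovits \cite{KLS1}. That conjecture was recently proved.
We use the result as stated by Bizeul, Klartag and Lehec \cite{BKL}, whose
proof builds on work of Song and Zhang; see also \cite{BK}. Our
contribution is the passage from one function to a family at the cost
$\sqrt n$.

\medskip

A first consequence concerns norms. If $X\in(\R^n)^{\otimes k}$ is
isotropic and log-concave as a vector in $\R^{n^k}$, then
\begin{equation}\label{tensor-intro}
c\sqrt n\le
\E\sup_{u_1,\dots,u_k\in B_2^n}\langle X,u_1\otimes\dots\otimes u_k\rangle
\le C^k\sqrt n
\end{equation}
(Corollary \ref{tensor}). For $k=2$ the upper bound was proved in
\cite{ALPT1} when the columns are independent and identically distributed,
and in \cite{ALLPT} when the law is unconditional. For general log-concave
matrices a bound with logarithmic factors is announced in \cite{FLM}. For
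tensors the best general estimate we know of is $C_k\sqrt{n\log n}$. It
follows from the Gaussian comparison of Eldan and Lehec \cite{EL} and the
third moment bound of Letwin \cite{Le}; see \cite{Br} for refinements of
that comparison. More generally, we obtain an inequality of
Kahane--Salem--Zygmund type on the Euclidean ball for every random
polynomial with centered, jointly log-concave coefficients (Corollary
\ref{ksz}).

\medskip

A second consequence concerns sampling. Let $X_1,\dots,X_N\in\R^n$ have a
joint law that is isotropic and log-concave on $\R^{nN}$. The vectors are
then uncorrelated, but they need not be independent. For every integer
$p\ge1$, Theorem \ref{moments} gives
\begin{equation}\label{moments-intro}
\sup_{u\in B_2^n}\Big|\frac1N\sum_{i=1}^N\big(\langle X_i,u\rangle^p
-\E\langle X_i,u\rangle^p\big)\Big|
\le C_p\Big(\sqrt{\frac nN}+\frac{n^{p/2}}N\Big)
\end{equation}
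with probability at least $1-e^{-\sqrt n}$, for all $n$ and $N$. The rate
is optimal already for Gaussian samples \cite{ACS}. For independent samples
and $p=2$ this is the theorem of \cite{ALPT1,ALPT2}. For independent
samples and $p>2$, following Gu\'edon and Rudelson \cite{GR}, the paper
\cite{ALPT1} treats absolute moments with an additional factor
$\log^{p-1}(2N/n)$ in the first term. For independent samples and integer
$p$, the rate in (\ref{moments-intro}) was obtained by Zhivotovskiy
\cite{Zh} when $N\ge C_pn^{p-1}$, and by Chen and Sanz-Alonso \cite{CS} for
unconditional laws. Our method needs a polynomial, so it covers absolute
moments only for even $p$.

We deduce (\ref{moments-intro}) from Theorem \ref{chaos}, which applies to
any $f$ that is polynomial in both variables. It extends to all log-concave
vectors the bound that a net and the inequality of Adamczak and Wolff
\cite{AW} give under a logarithmic Sobolev inequality.

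\bigskip

Let us describe the proof. By polarization it is enough to treat a centered
function $F$ with values in the $k$-linear forms. Let $L$ be the Langevin
generator of the law of $X$, and let $R=(\Id-L)^{-1}$. Each application of
$R$ changes a $1$-Lipschitz $F$ by at most $C_k\sqrt n$ in the mean. By the
spectral gap, $R^jF$ is negligible after about $k\log n$ steps. Iterations
of this kind are familiar, see for instance \cite{Br}, and they lose a
power of $\log n$. We show that the norm of $R^jF$ starts to decay
exponentially after a number of steps that depends only on $k$.

For a Hilbert norm this would be a consequence of self-adjointness, which
makes the norms of the $R^jF$ a log-convex sequence. The injective norm is
far from a Hilbert norm, since for $k\ge2$ the space contains
$\ell_\infty^n$. However, induction on $k$ shows that the gradients of the
form $R^jF(x)$ typically fill a set of very small Gaussian width. For a
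complex form $A$ with this property and a small random perturbation $H$,
the norm $\|A+\theta H\|$ is almost independent of the phase $\theta$,
up to terms of third order in $H$ (Lemma \ref{phase}). Together with
reversibility, this rules out approximate eigenfunctions of $L$ of this
type with non-real eigenvalues (Proposition \ref{resolvent}). A maximum
principle then takes the place of log-convexity.

The link between the complex spectrum of a semigroup and the geometry of
the target space goes back to Pisier \cite{Pi1}. The derivation of
convexity estimates from resolvent bounds is in the spirit of Agmon and
Nirenberg \cite{AN}.

\bigskip

Section \ref{prelim} collects the known tools. Section \ref{norm} proves
the inequality for tensor-valued functions. Section \ref{families} treats
polynomial families and empirical moments, and ends with comments on
optimality.

\section{Notation and preliminaries}\label{prelim}

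We write $|\cdot|$ for Euclidean norms and $\|\cdot\|_q$ for the $L_q$ norm
of a random variable. The letters $C,c$ denote positive absolute constants
that may change at each occurrence. Subscripts such as $C_k$ indicate
dependence on parameters. Throughout, $\gamma$ is a standard Gaussian vector
in $\R^D$ and $g$ is a standard Gaussian vector in $\C^n=\R^{2n}$. They are
independent of all other random objects. Note that $\E|g|\le\sqrt{2n}$.

\begin{definition}
A random vector is {\em log-concave} if it has a log-concave density on the
affine hull of its support. It is {\em isotropic} if it has mean zero and
covariance matrix $\Id$.
\end{definition}

\begin{thm}[\cite{BKL}, Theorem 1.1]\label{kls}
If $X$ has a log-concave density on $\R^D$, then every locally Lipschitz
$\phi$ with $\phi(X)\in L_2$ satisfies
$$
\Var\phi(X)\le C\,\|\Cov X\|_{\rm op}\,\E|\nabla\phi(X)|^2 .
$$
\end{thm}

\paragraph{Multilinear forms.}
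Let $B$ be the unit ball of $\C^n$. The scalar product on $\C^n$ is linear
in the first variable. Let $E_k$ be the space of complex $k$-linear forms
on $\C^n$, with $E_0=\C$ and with the injective norm
$$
\|A\|=\sup\{|A(u)|:\ u=(u_1,\dots,u_k)\in B^k\}.
$$
For $y\in\C^n$, let $A^{i,y}\in E_{k-1}$ be the form obtained by inserting
$y$ as the $i$-th argument. The partial gradient $A_i(u)\in\C^n$ is defined
by
$$
A(u_1,\dots,u_{i-1},y,u_{i+1},\dots,u_k)=\langle y,A_i(u)\rangle
\qquad(y\in\C^n).
$$

\begin{definition}
For $k\ge1$ and a nonzero $A\in E_k$, put
$$
U_i(A)=\big\{zA_i(u)/\|A\|:\ u\in B^k,\ z\in\C,\ |z|\le1\big\}\subset B,
$$
and put $U_i(0)=\{0\}$. For $A,H\in E_k$ let
$$
[H]_A=\sup\{|H(v)|:\ v_i\in U_i(A)\text{ for all }i\},\qquad
\omega(A)=\sum_{i=1}^k\E\|A^{i,g}\|.
$$
\end{definition}

Both $[\,\cdot\,]_A$ and $\omega$ are seminorms. Moreover
$[H]_A\le\|H\|$, and $[H]_{rA}=[H]_A$ for $r>0$.

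\begin{lemma}\label{gauss}
Let $k\ge1$, let $A\in E_k$, and let $J:\R^D\to E_k$ be real-linear with
operator norm $\|J\|$. Then
$$
(\E\|J\gamma\|^3)^{1/3}\le Ck^{3/2}\sqrt n\,\|J\|,\qquad
\|A\|\,\E[J\gamma]_A\le\sqrt k\,\omega(A)\,\|J\|.
$$
\end{lemma}

\begin{proof}
Assume that $\|J\|=1$. For $u,v\in B^k$, the variable
$\re(J\gamma)(u)-\re(J\gamma)(v)$ is a linear functional of $\gamma$ of
norm at most $\sum_i|u_i-v_i|\le(k\sum_i|u_i-v_i|^2)^{1/2}$. Let the sets
$U_i\subset B$ be invariant under multiplication by unimodular scalars. The
Sudakov--Fernique inequality gives
$$
\E\sup_{u\in U_1\times\dots\times U_k}|(J\gamma)(u)|
\le\sqrt k\sum_{i=1}^k\E\sup_{y\in U_i}\re\langle g,y\rangle .
$$
For $U_i=U_i(A)$ with $A\ne0$, the $i$-th summand equals
$\E\|A^{i,g}\|/\|A\|$. For $U_i=B$ it equals $\E|g|$, and we conclude by the
equivalence of moments of Gaussian vectors \cite[Chapter 3]{LT}.
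\end{proof}

Let $p$ be a polynomial of degree at most $k$ on $\R^n$ with values in a
normed space. Write $p(u)=\sum_{l\le k}p_l(u,\dots,u)$ with $p_l$ symmetric
and $l$-linear. Then
\begin{equation}\label{polar}
\sup_{u_1,\dots,u_l\in B_2^n}\|p_l(u_1,\dots,u_l)\|
\le C^k\sup_{u\in B_2^n}\|p(u)\|.
\end{equation}
This follows from the polarization formula and the fact that a polynomial
of degree $k$ bounded by $1$ on $[-1,1]$ has coefficients bounded by $C^k$.
Extending a real $l$-linear form to $\C^n$ multiplies its norm by at most
$2^l$.

\paragraph{The Langevin semigroup.}
Call a probability measure $\mu$ on $\R^D$ {\em regular} if it has a
density $e^{-V}$, where $V$ is smooth and convex with bounded Hessian, and
if it satisfies the Poincar\'e inequality with constant $1$. Let $X$ be
log-concave with $\Cov X\le\Id$, and let $0<\tau\le1$. The potential of
$X+\tau\gamma$ is smooth, and its Hessian lies between $0$ and
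$\tau^{-2}\Id$. By Theorem \ref{kls}, the law of $c(X+\tau\gamma)$ is
regular for an absolute $c>0$.

Fix a regular $\mu$. A standard consequence of the Poincar\'e inequality
(see \cite{Mi}) is that for $q\ge2$ and Lipschitz $\phi$,
\begin{equation}\label{scalar}
\Big\|\phi-\int\phi\,d\mu\Big\|_{L_q(\mu)}
\le Cq\,\|\nabla\phi\|_{L_q(\mu)} .
\end{equation}
Let $Y_s^x$ solve $dY_s=-\nabla V(Y_s)\,ds+\sqrt2\,dw_s$ with $Y_0=x$,
where $w$ is a Brownian motion. Put $P_s\phi(x)=\E\phi(Y_s^x)$. This
diffusion is reversible with respect to $\mu$; see \cite{BGL} for
background. Let $L$ be its generator on $L_2(\mu)$, and let
$$
R=(\Id-L)^{-1}=\int_0^\infty e^{-s}P_s\,ds .
$$
The map $\phi\mapsto R^j\phi-\int\phi\,d\mu$ has norm at most $2^{-j}$ on
$L_2(\mu)$ and at most $2$ on $L_\infty(\mu)$. By interpolation,
\begin{equation}\label{gap}
\|R^j\phi\|_{L_3(\mu)}\le2^{1-2j/3}\|\phi\|_{L_3(\mu)}
\qquad\text{if }\int\phi\,d\mu=0 .
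\end{equation}

All these operators act on $E_k$-valued functions coordinatewise. For a
$C^1$ map $G:\R^D\to E_k$, put
$$
\|\nabla G(x)\|=\sup\{\|\partial_\xi G(x)\|:\ \xi\in\R^D,\ |\xi|\le1\}.
$$
Let $\cF_k$ be the class of bounded $C^1$ maps $\R^D\to E_k$ with bounded
derivative. For a random form $Z$ write $\tn Z=(\E\|Z\|^3)^{1/3}$. For
$G\in\cF_k$ and $X\sim\mu$ write
$$
\tn G=\tn{G(X)},\qquad
\cD(G)=\big\|\,\|\nabla G(X)\|\,\big\|_3,\qquad
\Omega(G)=\|\omega(G(X))\|_3 .
$$
The map $x\mapsto Y^x_s$ is of class $C^1$, and it is $1$-Lipschitz because
$V$ is convex. Hence $\|\nabla P_sG\|\le P_s\|\nabla G\|$ pointwise. Thus
$P_s$ and $R$ preserve $\cF_k$, and they increase neither $\tn\cdot$ nor
$\cD$.

The next lemma is the Maurey--Pisier inequality for the transition kernel.

\begin{lemma}\label{mp}
Let $G\in\cF_k$, $x\in\R^D$, $h>0$ and $r\ge1$. For every seminorm
$\varphi$ on $E_k$,
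$$
\E\,\varphi\big(G(Y_h^x)-P_hG(x)\big)^r
\le(3\sqrt h)^r\,\E\,\varphi\big(\partial_\gamma G(Y_h^x)\big)^r .
$$
\end{lemma}

\begin{proof}
Let $\xi,\xi'$ be independent standard Gaussian vectors, let $\Phi$ be a
Lipschitz $C^1$ map into $E_k$, and let $\Psi$ be convex. The inequality of
Maurey and Pisier \cite[Theorem 2.2]{Pi2} states that
$$
\E\Psi\big(\Phi(\xi)-\E\Phi(\xi)\big)
\le\E\Psi\big(\tfrac\pi2\,\partial_{\xi'}\Phi(\xi)\big).
$$
Put $\tau=h/M$, $y_0=x$ and
$y_j=y_{j-1}-\tau\nabla V(y_{j-1})+\sqrt{2\tau}\,\xi_j$. For large $M$ the
map $\Id-\tau\nabla V$ is $1$-Lipschitz. Therefore $y_M$ is a
$\sqrt{2h}$-Lipschitz function of $\xi=(\xi_1,\dots,\xi_M)$. Given $\xi$,
the vector $\partial_{\xi'}y_M$ is centered Gaussian with covariance at
most $2h\,\Id$. Take $\Phi=G(y_M)$ and $\Psi=\varphi^r$. By Jensen's
inequality, replacing $\partial_{\xi'}y_M$ by $\sqrt{2h}\,\gamma$ can only
increase the right-hand side. Finally $\pi/\sqrt2\le3$, and $y_M$ converges
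in law to $Y_h^x$ as $M\to\infty$.
\end{proof}

\section{Norm of a random tensor}\label{norm}

We start with a deterministic lemma. Its point is that the error contains
no term of second order in $\|H\|$.

\begin{lemma}\label{phase}
Let $k\ge1$, $A,H\in E_k$, and $\theta\in\C$ with $|\theta|=1$. Then
$$
\big|\,\|A+\theta H\|^3-\|A+H\|^3\big|
\le Ck^2\big(\|A\|^2\,[H]_A+\|H\|^3\big).
$$
\end{lemma}

\begin{proof}
If $\|A\|\le20k\|H\|$, both norms on the left are at most $21k\|H\|$, and
they differ by at most $2\|H\|$. The claim follows in this case. By
homogeneity we may now assume that
$$
\|A\|=1,\qquad \eps:=\|H\|\le\frac1{20k}.
$$
Put $\beta=[H]_A\le\eps$ and $\lambda=\|A+H\|\in[1-\eps,1+\eps]$. It is
enough to prove
\begin{equation}\label{onesided}
\|A+\theta H\|\ge\lambda-C(k\beta+k^2\eps^3),
\end{equation}
because the same inequality for the pair $(\theta H,\bar\theta)$ gives the
opposite bound.

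Choose unit vectors $u_1,\dots,u_k$ with $(A+H)(u)=\lambda$. The equality
case of the Cauchy--Schwarz inequality gives $\lambda u_i=A_i(u)+H_i(u)$.
Define
$$
v_i=\frac{A_i(u)}\lambda,\qquad \eta_i=\frac{H_i(v)}\lambda,\qquad
\xi_i=\frac{H_i(u)-H_i(v)}\lambda .
$$
Then $u_i=v_i+\eta_i+\xi_i$. We test $A+\theta H$ at the vectors
$$
u_i'=v_i+\bar\theta\eta_i+\xi_i .
$$
We have $\lambda^{-k}\le(1+4\eps)^k\le2$. Hence $|u_i-v_i|\le2\eps$ and
$|\eta_i|\le2\eps$, and each of $u_i,u_i',v_i$ has norm at most $1+4\eps$.
Changing one argument at a time in $H_i(u)-H_i(v)$ gives
$|\xi_i|\le8k\eps^2$.

Since $\lambda v_j\in U_j(A)$ for every $j$, we have $|H(v)|\le2\beta$ and
\begin{equation}\label{orth}
|\langle y,\eta_i\rangle|
=\lambda^{-1}|H(v_1,\dots,v_{i-1},y,v_{i+1},\dots,v_k)|\le2\beta
\qquad(y\in U_i(A)).
\end{equation}
We now make three comparisons between $u$ and $u'$.

First, $A(u')-A(u)$ is a telescoping sum of $k$ terms of the form
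$(\bar\theta-1)\langle\eta_i,A_i(w)\rangle$, where each $w_j$ is $u_j$ or
$u_j'$. As $A_i(w)\in2U_i(A)$, inequality (\ref{orth}) gives
\begin{equation}\label{cmp1}
|A(u')-A(u)|\le8k\beta .
\end{equation}

Next, for $y=u$ and for $y=u'$, Taylor's formula at $v$ gives
$$
\Big|H(y)-H(v)-\lambda\sum_i\langle y_i-v_i,\eta_i\rangle\Big|
\le Ck^2\eps^3 .
$$
The contribution of the $\xi_i$ to the sum is also at most $Ck^2\eps^3$.
Thus $H(u)$ and $\theta H(u')$ are both within $C(\beta+k^2\eps^3)$ of the
same number $\lambda\sum_i|\eta_i|^2$. Therefore
\begin{equation}\label{cmp2}
|\theta H(u')-H(u)|\le C(\beta+k^2\eps^3).
\end{equation}

Finally, (\ref{orth}) with $y=\lambda v_i$ yields
$$
|u_i'|^2-1=2\re\big((\bar\theta-1)\langle\eta_i,v_i+\xi_i\rangle\big)
\le C(\beta+k\eps^3).
$$
Since $k\beta+k^2\eps^3\le1$, it follows that
$\prod_i|u_i'|\le1+C(k\beta+k^2\eps^3)$. Together with (\ref{cmp1}) and
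(\ref{cmp2}), this proves (\ref{onesided}).
\end{proof}

In the next two statements $\mu$ is regular and $k\ge1$. For $h>0$, let
$(X,Y)$ be the positions of the stationary diffusion at times $0$ and $h$.
By reversibility, $(X,Y)$ and $(Y,X)$ have the same law.

\begin{lemma}\label{noise}
Let $G\in\cF_k$ and $H=G(Y)-P_hG(X)$. Then
\begin{align}
\tn H&\le Ck^{3/2}\sqrt{hn}\;\cD(G),\label{n1}\\
\E\,\|G(X)\|^2\,[H]_{G(X)}&\le3\sqrt{kh}\;\tn G\,\Omega(G)\,\cD(G),
\label{n2}\\
\tn{G-RG}&\le Ck^{3/2}\sqrt n\;\cD(G).\label{n3}
\end{align}
\end{lemma}

\begin{proof}
Condition on $X$, apply Lemma \ref{mp}, and then apply Lemma \ref{gauss} to
$J\xi=\partial_\xi G(Y)$. With $\varphi=\|\cdot\|$ and $r=3$ this gives
(\ref{n1}). With $\varphi=[\,\cdot\,]_{G(X)}$ and $r=1$ it bounds the
left-hand side of (\ref{n2}) by
$$
3\sqrt{kh}\;\E\big(\|G(X)\|\,\omega(G(X))\,\|\nabla G(Y)\|\big),
$$
and H\"older's inequality applies.

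The form $G(X)-P_hG(Y)$ has the same law as $H$, and its conditional
expectation given $X$ is $G(X)-P_{2h}G(X)$. Hence $\tn{G-P_{2h}G}\le\tn H$.
Use (\ref{n1}) with $2h=s$ and integrate against $e^{-s}\,ds$ to obtain
(\ref{n3}).
\end{proof}

For a Hilbert norm, the equation $LG=\zeta G+W$ implies that $|\im\zeta|$
times the $L_2$ norm of $G$ is at most the $L_2$ norm of $W$. The following
proposition is our substitute for this fact.

\begin{prop}\label{resolvent}
Let $0<\delta\le1$, $\Lambda>0$, and $\zeta\in\C$ with $|\zeta|\le3$. Let
$G,W\in\cF_k$, with $G$ in the domain of $L$, and suppose that
$$
LG=\zeta G+W,\qquad \cD(G)\le\Lambda,\qquad
\Omega(G)\le2k\delta n\Lambda .
$$
Then
$$
|\im\zeta|\;\tn G\le C\big(\tn W+k^3\delta^{1/5}\sqrt n\,\Lambda\big).
$$
\end{prop}

\begin{proof}
Put
$$
\kappa=k^3\delta^{1/5}\sqrt n\,\Lambda,\qquad h=\delta^{6/5}/3,\qquad
\sigma=e^{h\zeta}-1 .
$$
Since $|h\zeta|\le1$, we have $|\sigma|\le2$ and
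$|\im\sigma|\ge h|\im\zeta|/4$. Let $A=G(X)$ and
$H=(G(Y)-P_hG(X))/\sqrt2$. By (\ref{n1}), (\ref{n2}) and the choice of $h$,
there is an absolute constant $C_1\ge1$ such that
\begin{equation}\label{errors}
\tn H\le C_1\kappa,\qquad k^2\tn H^3\le Ch\kappa^3,\qquad
k^2\,\E\|A\|^2[H]_A\le Ch\kappa^2\tn G .
\end{equation}
We may assume that $\tn G\ge10C_1\kappa$, since otherwise the conclusion is
immediate.

The equation for $G$ gives $P_hG=e^{h\zeta}G+W_h$, where
$W_h=\int_0^he^{(h-s)\zeta}P_sW\,ds$. Thus $\tn{W_h}\le3h\tn W$ and
\begin{equation}\label{increment}
G(Y)-G(X)=\sigma A+\sqrt2\,H+W_h(X).
\end{equation}
Let $\alpha=(1+\mathrm i)/2$, so that $\bar\alpha=1-\alpha$. Exchanging $X$
and $Y$ shows that
$$
G(X)+\alpha\big(G(Y)-G(X)\big)\quad\text{and}\quad
G(X)+\bar\alpha\big(G(Y)-G(X)\big)
$$
have the same law. Let $r_1\ge r_2$ be the numbers $|1+\alpha\sigma|$ and
$|1+\bar\alpha\sigma|$ in decreasing order. Insert (\ref{increment}) into
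the two forms above, and multiply each by a unimodular scalar. We obtain
$\theta_1,\theta_2\in\C$ of modulus one such that
\begin{equation}\label{exchange}
\tn{r_1A+\theta_1H}\le\tn{r_2A+\theta_2H}+6h\tn W .
\end{equation}

Clearly $r_1\le3$. The identity
$\bar\alpha(1+\alpha\sigma)-\alpha(1+\bar\alpha\sigma)=-\mathrm i$ shows
that $r_1\ge1/\sqrt2$. Also $r_1^2-r_2^2=2|\im\sigma|$, and therefore
\begin{equation}\label{nu}
\nu:=1-\frac{r_2}{r_1}=\frac{r_1^2-r_2^2}{r_1(r_1+r_2)}
\ge\frac{h\,|\im\zeta|}{36}.
\end{equation}
Write $s_j=\tn{r_1A+\theta_jH}$ for $j=1,2$. Since
$$
r_2A+\theta_2H=(1-\nu)(r_1A+\theta_2H)+\nu\theta_2H,
$$
inequality (\ref{exchange}) implies
\begin{equation}\label{balance}
\nu\,(s_2-\tn H)\le s_2-s_1+6h\tn W .
\end{equation}
As $\tn H\le\tn G/10$, we have
$s_2-\tn H\ge r_1\tn G-2\tn H\ge\tn G/2$.

Apply Lemma \ref{phase} pointwise to $r_1A$, $\theta_1H$ and
$\theta=\theta_2/\theta_1$, and take expectations. By (\ref{errors}) and
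$\kappa\le\tn G$, we get $s_2^3-s_1^3\le Ch\kappa^2\tn G$. If $s_2>s_1$,
then
$$
s_2-s_1\le\frac{s_2^3-s_1^3}{s_2^2}\le\frac{Ch\kappa^2}{\tn G}\le Ch\kappa .
$$
The bound $s_2-s_1\le Ch\kappa$ is trivial otherwise. Substitute it and
(\ref{nu}) into (\ref{balance}), and divide by $h$.
\end{proof}

We can now state the main result of this section.

\begin{thm}\label{main}
Let $X\in\R^D$ be log-concave with $\Cov X\le\Id$. Let $k\ge0$ and $q\ge3$,
and let $F:\R^D\to E_k$ be of class $C^1$ with $\E\|F(X)\|^q<\infty$. Then
$$
\big(\E\|F(X)-\E F(X)\|^q\big)^{1/q}
\le(C^k\sqrt n+Cq)\,\big(\E\|\nabla F(X)\|^q\big)^{1/q}.
$$
\end{thm}

\begin{remark}
One cannot replace the right-hand side by a multiple, independent of $n$,
of $(\E\|\partial_\gamma F(X)\|^q)^{1/q}$, as one can for Gaussian $X$. Let
$k=2$, let $F(x)$ be the diagonal matrix with diagonal $x\in\R^n$, and let
$X$ have independent symmetric exponential coordinates. For fixed $q$ the
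left-hand side has order $\log n$, while the Gaussian quantity has order
$\sqrt{\log n}$.
\end{remark}

\begin{cor}\label{tensor}
Let $k\ge1$, let $X\in\R^{n_1}\otimes\dots\otimes\R^{n_k}$ be isotropic and
log-concave, and put $n=\max_in_i$. Let
$Z=\sup\langle X,u_1\otimes\dots\otimes u_k\rangle$, the supremum being
over real unit vectors. Then $c\sqrt n\le\E Z\le C^k\sqrt n$, and for
$s\ge0$,
$$
\PP\big(Z>C^k\sqrt n+Cs\big)\le e^{-s}.
$$
\end{cor}

\begin{proof}
Pad each tensor $x$ with zeros and regard it as a form $F(x)\in E_k$. Then
$\|\nabla F\|\le1$. The upper bounds follow from Theorem \ref{main} with
$q=\max\{3,s\}$ and Markov's inequality. For the lower bound, $Z$ dominates
the Euclidean norm of a fibre of length $n$. This fibre is isotropic and
log-concave, so its expected norm is at least $c\sqrt n$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
Fix a regular measure $\mu$. Let $T_0$ be a large absolute integer, and put
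$T_k=240^kT_0$. We prove the following statement by induction on $k$.

\smallskip
{\em If $F\in\cF_k$, $\int F\,d\mu=0$ and $\cD(F)\le1$, then}
\begin{equation}\label{claim}
\tn F\le C(k+1)^{3/2}T_k^2\sqrt n,\qquad
\tn{R^jF}\le e^{-j/T_k}\sqrt n\quad\text{for }j\ge T_k^2 .
\end{equation}
The constants $C$ in the induction do not depend on $T_0$, and only the
second assertion is used in the inductive step.

For $k=0$ the statement follows from (\ref{scalar}) and (\ref{gap}). Let
$k\ge1$ and put
$$
T=T_{k-1},\qquad \eps=\frac1{60T},\qquad
a_j=\frac{\tn{R^jF}}{\sqrt n},\qquad \psi(s)=\eps s-\sqrt s .
$$
Note that $T\ge k$ and that the sequence $(a_j)$ is nonincreasing.

\medskip
\noindent{\em Step 1: the width of the gradients.}
For fixed $y$, the function $x\mapsto F(x)^{i,y}$ belongs to $\cF_{k-1}$.
It has mean zero, and its $\cD$-seminorm is at most $|y|$. Inserting $y$
commutes with $R$. Minkowski's inequality and the inductive hypothesis give
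\begin{equation}\label{width}
\Omega(R^jF)\le k\,\E|g|\;e^{-j/T}\sqrt n\le2kn\,e^{-j/T}
\qquad(j\ge T^2).
\end{equation}

\medskip
\noindent{\em Step 2: a maximum principle.}
We show that
\begin{equation}\label{maxp}
\sup_{j\ge0}e^{\psi(j)}a_j\le\max\{1,a_0\}.
\end{equation}
By (\ref{gap}), applied to each of the finitely many coordinates of $F$,
we have $e^{\psi(j)}a_j\to0$. So the supremum is attained at some $j=m$.
If $m\le\eps^{-2}$, then $\psi(m)\le0$ and (\ref{maxp}) holds. Assume from
now on that $m>\eps^{-2}=3600T^2$.

Put $\rho=e^{\psi'(m)}$, so that $1\le\rho\le e^\eps$. A direct computation
gives
$$
\psi(j)-\psi(m)-\psi'(m)(j-m)=\frac{(\sqrt j-\sqrt m)^2}{2\sqrt m}.
$$
By the choice of $m$, it follows that
\begin{equation}\label{peak}
\rho^{j-m}a_j\le a_m\exp\Big(-\frac{(\sqrt j-\sqrt m)^2}{2\sqrt m}\Big)
\qquad(j\ge0).
\end{equation}
Let $l=\lfloor m/4\rfloor$. For $z=\rho e^{\mathrm it}$ define
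$$
G_z=\sum_{j=l+1}^{3m}z^{j-m}R^jF,\qquad
W_z=z\big(z^{2m}R^{3m}F-z^{l-m}R^lF\big).
$$
The identity $(\Id-L)R^jF=R^{j-1}F$ gives
$$
LG_z=(1-z)G_z+W_z .
$$
By (\ref{peak}),
\begin{equation}\label{GW}
\tn{G_z}\le3m\,a_m\sqrt n,\qquad
\tn{W_z}\le4e^{-\sqrt m/8}a_m\sqrt n .
\end{equation}
Put $\Lambda=3me^{2\eps m}$ and $\delta=e^{-m/(4T)}=e^{-15\eps m}$. The
moduli of the coefficients in $G_z$ add up to at most $\Lambda$, so
$\cD(G_z)\le\Lambda$. Every index in the sum satisfies $j\ge m/4\ge T^2$,
so (\ref{width}) gives $\Omega(G_z)\le2k\delta n\Lambda$. Proposition
\ref{resolvent} with $\zeta=1-z$ now yields
\begin{equation}\label{offaxis}
|\sin t|\;\tn{G_z}
\le C\big(e^{-\sqrt m/8}a_m+k^3me^{-\eps m}\big)\sqrt n .
\end{equation}

We recover $R^mF$ from the formula
$$
R^mF=\frac1{2\pi}\int_0^{2\pi}G_{\rho e^{\mathrm it}}\,dt .
$$
The set where $|\sin t|\le1/(6m)$ has normalized measure at most $1/(6m)$.
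Use the first bound in (\ref{GW}) on this set, and (\ref{offaxis}) on its
complement. This gives
$$
a_m\le\tfrac12a_m+Cme^{-\sqrt m/8}a_m+Ck^3m^2e^{-\eps m}.
$$
Recall that $\sqrt m\ge T\ge\max\{k,T_0\}$. If $T_0$ is large enough, the
second term on the right is at most $a_m/4$, and
$$
e^{\psi(m)}a_m\le Ck^3m^2e^{-\sqrt m}\le1 .
$$
This proves (\ref{maxp}).

\medskip
\noindent{\em Step 3: closing the induction.}
We have $T_k=4/\eps$, so $\psi(j)\ge3j/T_k$ for $j\ge T_k^2$. Hence
\begin{equation}\label{decay}
a_j\le\max\{1,a_0\}\,e^{-3j/T_k}\qquad(j\ge T_k^2).
\end{equation}
On the other hand, (\ref{n3}) gives $a_0\le a_j+Ck^{3/2}j$ for every $j$.
Take $j=T_k^2$, for which $a_j\le\frac12\max\{1,a_0\}$. Since $a_0$ is
finite, we obtain
$$
\max\{1,a_0\}\le Ck^{3/2}T_k^2 .
$$
This is the first assertion of (\ref{claim}). For large $T_0$ the
right-hand side is at most $e^{2T_k}$, and then (\ref{decay}) gives the
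second assertion.

\medskip
\noindent{\em Step 4: conclusion.}
The first assertion of (\ref{claim}) bounds $\E\|F(X)-\E F(X)\|$. Applying
(\ref{scalar}) to $\phi=\|F-\E F(X)\|$ proves the theorem when the law of
$X$ is regular and $F\in\cF_k$. For general $X$, apply this case to
$c(X+\tau\gamma)$, rescale, and let $\tau\to0$. Both sides converge because
$F$ and its derivative are bounded and continuous.

For general $F$, take a smooth compactly supported $\chi$ with values in
$[0,1]$ that equals $1$ near the origin. The functions $\chi(x/r)F(x)$
belong to $\cF_k$, and their derivatives have norm at most
$\|\nabla F(x)\|+r^{-1}\|\nabla\chi\|_\infty\|F(x)\|$. Let $r\to\infty$.
\end{proof}

\section{Polynomial families and the Kannan--Lov\'asz--Simonovits question}
\label{families}

We first answer the question from the introduction. We then consider
functions that are polynomial in both variables, of which empirical
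moments are a special case.

\subsection{The uniform Poincar\'e inequality}

\begin{thm}\label{uniform}
Let $X\in\R^D$ be log-concave with $\Cov X\le\Id$, and let $k\ge1$. Let
$f:\R^D\times\R^n\to\R$ be a polynomial of degree at most $k$ in the second
variable, and put
$$
Z=\sup_{u\in B_2^n}|f(X,u)-\E f(X,u)| .
$$
\begin{enumerate}
\item[(i)] Let $q\ge3$. If $f(\cdot,u)$ is of class $C^1$ and
$f(X,u)\in L_q$ for every $u$, then
$$
\|Z\|_q\le(C^k\sqrt n+Cq)\,
\Big\|\sup_{u\in B_2^n}|\nabla_xf(X,u)|\Big\|_q .
$$
\item[(ii)] If $f(\cdot,u)$ is $1$-Lipschitz for every $u\in B_2^n$, then
$\E Z\le C^k\sqrt n$, and $\PP(Z>C^k\sqrt n+Cs)\le e^{-s}$ for $s\ge0$.
\end{enumerate}
\end{thm}

\begin{proof}
Write
\begin{equation}\label{homog}
f(x,u)=\sum_{l=0}^kF_l(x)(u,\dots,u),
\end{equation}
where $F_l(x)\in E_l$ is symmetric with real coefficients. These
coefficients are fixed linear combinations of finitely many values
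$f(x,u)$. Under the assumptions of (i) they are therefore of class $C^1$
and in $L_q$. Applying (\ref{polar}) to $\partial_\xi f(x,\cdot)$ for unit
vectors $\xi\in\R^D$ gives
$$
\|\nabla F_l(x)\|\le C^k\sup_{u\in B_2^n}|\nabla_xf(x,u)| .
$$
By Theorem \ref{main} with exponent $3$,
$\E Z\le C^k\sqrt n\,\|\sup_u|\nabla_xf(X,u)|\|_3$. As a function of $x$,
the variable $Z$ has local Lipschitz constant at most
$\sup_u|\nabla_xf(x,u)|$. Hence (\ref{scalar}), together with the
approximation in Step 4 above, gives
$\|Z-\E Z\|_q\le Cq\,\|\sup_u|\nabla_xf(X,u)|\|_q$. This proves (i).

For (ii), convolution in $x$ approximates $f$ uniformly on
$\R^D\times B_2^n$ by smooth families with the same degree and Lipschitz
bound. Apply (i) with $q=\max\{3,s\}$ and Markov's inequality.
\end{proof}

The classical Kahane--Salem--Zygmund inequality \cite{Ka} concerns
independent subgaussian coefficients. On the Euclidean ball we obtain the
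following counterpart, in which the covariance of the coefficients is
arbitrary.

\begin{cor}\label{ksz}
Let $p$ be a random polynomial on $\R^n$ of degree at most $k$, $k\ge1$,
whose vector of coefficients is centered and log-concave. Then
$$
\E\sup_{u\in B_2^n}|p(u)|
\le C^k\sqrt n\,\sup_{u\in B_2^n}\big(\E\,p(u)^2\big)^{1/2}.
$$
\end{cor}

\begin{proof}
The vector of coefficients is a linear image of an isotropic log-concave
vector $X$. Thus $p(u)=\langle X,Q(u)\rangle$ for a polynomial map $Q$ of
degree at most $k$, and $|Q(u)|^2=\E\,p(u)^2$. Apply Theorem
\ref{uniform}(ii).
\end{proof}

\subsection{Approximation of moments}

Let $S\in(\R^D)^{\otimes r}$, and let $\cP=\{I_1,\dots,I_b\}$ be a
partition of $\{1,\dots,r\}$ into $|\cP|=b$ nonempty blocks. Grouping the
indices by blocks turns $S$ into a real $b$-linear form on the Euclidean
spaces $(\R^D)^{\otimes I_1},\dots,(\R^D)^{\otimes I_b}$. Its norm is
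denoted by $\|S\|_\cP$. For $b=1$ this is the Hilbert--Schmidt norm.
Lata{\l}a \cite{La} proved that for independent copies
$\gamma_1,\dots,\gamma_r$ of $\gamma$ and $m\ge2$,
\begin{equation}\label{latala}
\|\langle S,\gamma_1\otimes\dots\otimes\gamma_r\rangle\|_m
\le C_r\sum_\cP m^{|\cP|/2}\|S\|_\cP .
\end{equation}

\begin{thm}\label{chaos}
Let $X\in\R^D$ be log-concave with $\Cov X\le\Id$. Let $f(x,u)$ be a real
polynomial of degree at most $d$ in $x\in\R^D$ and at most $k$ in
$u\in\R^n$. For every $t\ge1$, with probability at least
$1-e^{-t\sqrt n}$,
$$
\sup_{u\in B_2^n}|f(X,u)-\E f(X,u)|
\le C_{d,k}\sum_{r=1}^d\sum_\cP(t\sqrt n)^{|\cP|}
\sup_{u\in B_2^n}\|\E\nabla_x^rf(X,u)\|_\cP ,
$$
where $\cP$ runs over the partitions of $\{1,\dots,r\}$.
\end{thm}

Before proving this theorem, we give its application to sampling.

\begin{thm}\label{moments}
Let $X_1,\dots,X_N$ be random vectors in $\R^D$ whose joint law on
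$\R^{ND}$ is isotropic and log-concave. Let $Q:\R^n\to\R^D$ be a polynomial
map of degree at most $k$ with $Q(B_2^n)\subset B_2^D$. For every integer
$p\ge1$ and every $t\ge1$, with probability at least $1-e^{-t\sqrt n}$,
$$
\sup_{y\in Q(B_2^n)}\Big|\frac1N\sum_{i=1}^N\big(\langle X_i,y\rangle^p
-\E\langle X_i,y\rangle^p\big)\Big|
\le C_{p,k}\Big(t\sqrt{\frac nN}+\frac{t^pn^{p/2}}N\Big).
$$
\end{thm}

\begin{proof}
Let $f(x,u)=\sum_i\langle x_i,Q(u)\rangle^p$. For $1\le r\le p$ and
$u\in B_2^n$,
$$
\E\nabla_x^rf(X,u)=\sum_{i=1}^Nc_iw_i^{\otimes r},\qquad
w_i=e_i\otimes Q(u),\quad
c_i=\frac{p!}{(p-r)!}\,\E\langle X_i,Q(u)\rangle^{p-r}.
$$
The vectors $w_i$ are orthogonal and have norm at most $1$. The moments of
a log-concave variable are equivalent, so $|c_i|\le C_p$. The
Hilbert--Schmidt norm of this tensor is therefore at most $C_p\sqrt N$.

If $|\cP|\ge2$, its $\cP$-norm is at most $C_p$. To see this, apply the
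Cauchy--Schwarz and Bessel inequalities in two of the blocks, and bound the
factors from the other blocks by $1$. Theorem \ref{chaos} now bounds the
deviation of $f$ by $C_{p,k}(t\sqrt{nN}+(t\sqrt n)^p)$.
\end{proof}

\begin{remark}
The choice $D=n$, $Q(u)=u$ gives (\ref{moments-intro}). For $p=2$ and
$0<\eps<1$, it shows that $N\ge C\eps^{-2}n$ points of such a sample
estimate the covariance matrix within $\eps$ in operator norm, with
probability at least $1-e^{-\sqrt n}$.

Now take $D=n^k$ and $Q(u_1,\dots,u_k)=u_1\otimes\dots\otimes u_k$. Then
$N\ge C_k\eps^{-2}n$ measurements $N^{-1/2}\langle X_i,\cdot\rangle$
preserve the Euclidean norms of all rank one tensors up to a factor
$1\pm\eps$, with the same probability.
\end{remark}

\begin{proof}[Proof of Theorem \ref{chaos}]
We follow the iteration of Adamczak and Wolff \cite{AW}, with Gaussian
matrices in place of their Gaussian vectors. This keeps every derivative
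within the scope of Theorem \ref{main}.

Put $m=\lceil9t^2n\rceil$ and $q=\sqrt m$, so that $3t\sqrt n\le q\le
4t\sqrt n$. Regard $f$ as a polynomial in $u\in\R^m$ that does not depend on
the last $m-n$ coordinates. All forms in this proof act on $\C^m$, and
$\|\cdot\|_q$ applied to a random form means the $L_q$ norm of its
injective norm. Let $F=F_l$ be one of the maps in (\ref{homog}). By
Markov's inequality it is enough to show that
\begin{equation}\label{goal}
\|F(X)-\E F(X)\|_q\le C_{d,k}\sum_{r=1}^d\sum_\cP m^{|\cP|/2}
\sup_{u\in B_2^n}\|\E\nabla_x^rf(X,u)\|_\cP .
\end{equation}

Let $\Gamma_1,\dots,\Gamma_{d+1}$ be independent real standard Gaussian
$D\times m$ matrices, independent of $X$. Define
$F^{(r)}:\R^D\to E_{l+r}$ by $F^{(0)}=F$ and
$$
F^{(r+1)}(x)(w,v)=\sum_{j=1}^D(\Gamma_{r+1}v)_j\,\partial_jF^{(r)}(x)(w),
\qquad w\in(\C^m)^{l+r},\ v\in\C^m .
$$
Then $F^{(d+1)}=0$.

Fix $x$ and $\Gamma_1,\dots,\Gamma_r$. Choose $w\in B^{l+r}$ such that the
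vector $y=(\partial_jF^{(r)}(x)(w))_{j\le D}$ satisfies
$|y|\ge\|\nabla F^{(r)}(x)\|$. We have
$\|F^{(r+1)}(x)\|\ge|\Gamma_{r+1}^{\mathsf T}y|$ and
$\E|\Gamma_{r+1}^{\mathsf T}y|^2=m|y|^2$. Consequently
$$
\sqrt m\,\big\|\,\|\nabla F^{(r)}(X)\|\,\big\|_q\le\|F^{(r+1)}(X)\|_q .
$$
Write $\E_X$ for expectation in $X$ alone. Theorem \ref{main}, applied
conditionally on the matrices, gives
$$
\|F^{(r)}(X)-\E_XF^{(r)}(X)\|_q\le C_{d,k}\|F^{(r+1)}(X)\|_q .
$$
Iterating this inequality, we obtain
$$
\|F(X)-\E F(X)\|_q\le C_{d,k}\sum_{r=1}^d\|S_r\|_q,
\qquad S_r=\E_XF^{(r)}(X).
$$

The form $S_r$ has order $s=l+r$. Take a $1/(2s)$-net $\mathcal N$ of the
real sphere $S^{m-1}$ with at most $(6s)^m$ points. Then
$\|S_r\|\le2^{s+1}\max_{\mathcal N^s}|S_r|$. Since $q\le m$,
$$
\|S_r\|_q\le2^{s+1}(6s)^s
\max_{u\in\mathcal N^l,\ v\in\mathcal N^r}\|S_r(u,v)\|_m .
$$
For such $u$ and $v$,
$$
S_r(u,v)=\big\langle\E\nabla^r_x[F(\cdot)(u)](X),\;
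\Gamma_1v_1\otimes\dots\otimes\Gamma_rv_r\big\rangle ,
$$
and the vectors $\Gamma_iv_i$ are independent and standard Gaussian. Apply
(\ref{latala}). Then apply (\ref{polar}) to the polynomial
$u\mapsto\E\nabla_x^rf(X,u)$ in each of the norms $\|\cdot\|_\cP$. This
proves (\ref{goal}).
\end{proof}

\subsection{Additional observations}

The factor $\sqrt n$ in Theorem \ref{uniform} is optimal, as the example
$f(x,u)=\langle x,u\rangle$ shows. If $X$ has exponential coordinates, the
same example shows that the tail in part (ii) is optimal up to constants.

\begin{remark}\label{degree}
The bound on the degree cannot be dropped. For large $n$, choose
$D=\lfloor e^{cn}\rfloor$ unit vectors $y_j\in\R^n$, with $c\le1/4$, such
that $|\langle y_i,y_j\rangle|\le1/2$ for $i\ne j$. Put
$$
f(x,u)=\sum_{j=1}^Dx_j\langle y_j,u\rangle^n .
$$
For $u\in B_2^n$ and $i\ne j$ we have
$\langle y_i,u\rangle^2+\langle y_j,u\rangle^2\le3/2$. So at most one index
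satisfies $\langle y_j,u\rangle^2>3/4$, and
$$
|\nabla_xf(x,u)|^2\le1+D(3/4)^n\le2 .
$$
Let $X$ have independent symmetric exponential coordinates of variance one.
Testing at the points $y_j$ gives
$$
\E\sup_{u\in B_2^n}|f(X,u)|\ge\E\max_j|X_j|-2^{-n}D\ge c'n .
$$
Thus the order $n$ does occur when $k=n$. In particular, the factor $C^k$
in Theorem \ref{uniform} cannot be replaced by anything of smaller order
than $\sqrt k$.
\end{remark}

We do not know whether the dependence on $k$ can be made polynomial. We also
do not know whether $B_2^n$ can be replaced by an arbitrary convex body in
$\R^n$, with the Lipschitz condition imposed only on that body. The proof of
Lemma \ref{phase} relies on the Euclidean structure.

\begin{thebibliography}{99}

\bibitem{ALLPT} R.~Adamczak, R.~Lata{\l}a, A.~E.~Litvak, A.~Pajor and
N.~Tomczak-Jaegermann, Chevet type inequality and norms of submatrices,
{\em Studia Math.} 210 (2012), 35--56.

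\bibitem{ALPT1} R.~Adamczak, A.~E.~Litvak, A.~Pajor and
N.~Tomczak-Jaegermann, Quantitative estimates of the convergence of the
empirical covariance matrix in log-concave ensembles,
{\em J. Amer. Math. Soc.} 23 (2010), 535--561.

\bibitem{ALPT2} R.~Adamczak, A.~E.~Litvak, A.~Pajor and
N.~Tomczak-Jaegermann, Sharp bounds on the rate of convergence of the
empirical covariance matrix, {\em C. R. Math. Acad. Sci. Paris} 349 (2011),
195--200.

\bibitem{AW} R.~Adamczak and P.~Wolff, Concentration inequalities for
non-Lipschitz functions with bounded derivatives of higher order,
{\em Probab. Theory Related Fields} 162 (2015), 531--586.

\bibitem{AN} S.~Agmon and L.~Nirenberg, Properties of solutions of ordinary
differential equations in Banach space, {\em Comm. Pure Appl. Math.} 16
(1963), 121--239.

\bibitem{ACS} O.~Al-Ghattas, J.~Chen and D.~Sanz-Alonso, Sharp
concentration of simple random tensors, arXiv:2502.16916.

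\bibitem{BGL} D.~Bakry, I.~Gentil and M.~Ledoux, {\em Analysis and Geometry
of Markov Diffusion Operators}, Springer, 2014.

\bibitem{BK} K.~Balasubramanian and S.~Kasiviswanathan, A dimension-free
bound on the Poincar\'e constant of isotropic log-concave measures,
arXiv:2610.07728.

\bibitem{BKL} P.~Bizeul, B.~Klartag and J.~Lehec, Presenting a proof of the
Kannan--Lov\'asz--Simonovits conjecture, arXiv:2610.05474.

\bibitem{Bo} J.~Bourgain, Random points in isotropic convex sets, in
{\em Convex Geometric Analysis}, MSRI Publ. 34, Cambridge Univ. Press,
1999, 53--58.

\bibitem{Br} S.~Brazitikos, A quantitative reverse Harg\'e inequality and
applications in convex geometry, arXiv:2612.43060.

\bibitem{CS} J.~Chen and D.~Sanz-Alonso, Sharp concentration of simple
random tensors II: asymmetry, arXiv:2505.24144.

\bibitem{EL} R.~Eldan and J.~Lehec, Bounding the norm of a log-concave
vector via thin-shell estimates, in {\em Geometric Aspects of Functional
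Analysis}, Lecture Notes in Math. 2116, Springer, 2014, 107--122.

\bibitem{FLM} M.~Fernandez V, G.~V.~Livshyts and S.~Mui, On the smallest
singular value of log-concave random matrices, arXiv:2508.17745.

\bibitem{GR} O.~Gu\'edon and M.~Rudelson, $L_p$-moments of random vectors
via majorizing measures, {\em Adv. Math.} 208 (2007), 798--823.

\bibitem{Ka} J.-P.~Kahane, {\em Some Random Series of Functions}, 2nd ed.,
Cambridge Univ. Press, 1985.

\bibitem{KLS1} R.~Kannan, L.~Lov\'asz and M.~Simonovits, Isoperimetric
problems for convex bodies and a localization lemma,
{\em Discrete Comput. Geom.} 13 (1995), 541--559.

\bibitem{KLS2} R.~Kannan, L.~Lov\'asz and M.~Simonovits, Random walks and
an $O^*(n^5)$ volume algorithm for convex bodies,
{\em Random Structures Algorithms} 11 (1997), 1--50.

\bibitem{La} R.~Lata{\l}a, Estimates of moments and tails of Gaussian
chaoses, {\em Ann. Probab.} 34 (2006), 2315--2331.

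\bibitem{LT} M.~Ledoux and M.~Talagrand, {\em Probability in Banach
Spaces}, Springer, 1991.

\bibitem{Le} B.~Letwin, The KLS constant is $O(\log^{1/4}n)$,
arXiv:2607.24164.

\bibitem{Mi} E.~Milman, On the role of convexity in isoperimetry, spectral
gap and concentration, {\em Invent. Math.} 177 (2009), 1--43.

\bibitem{Pa} G.~Paouris, Concentration of mass on convex bodies,
{\em Geom. Funct. Anal.} 16 (2006), 1021--1049.

\bibitem{Pi1} G.~Pisier, Holomorphic semigroups and the geometry of Banach
spaces, {\em Ann. of Math.} 115 (1982), 375--392.

\bibitem{Pi2} G.~Pisier, Probabilistic methods in the geometry of Banach
spaces, in {\em Probability and Analysis (Varenna, 1985)}, Lecture Notes in
Math. 1206, Springer, 1986, 167--241.

\bibitem{Ru} M.~Rudelson, Random vectors in the isotropic position,
{\em J. Funct. Anal.} 164 (1999), 60--72.

\bibitem{Zh} N.~Zhivotovskiy, Dimension-free bounds for sums of independent
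matrices and simple tensors via the variational principle,
arXiv:2108.08198.

\end{thebibliography}

\end{document}
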